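# The Price of Additivity in Ensembles of Binary-Event Forecasts: What Is Lost When Information Is Shared?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for aggregating probability forecasts transform each forecast, add the results, and pass the sum through a monotone function. Lichtendahl, Grushka-Cockayne, Jose, and Winkler show that this additive form is optimal for conjugate pairs when all information is private, and for the normal/normal pair when some is shared. Can it be made nearly optimal for their other three pairs under shared information? We show that it cannot, however the transformations are chosen. Suppose $k$ experts have private samples of the same fixed size and share at least one observation. Measure risk by the expected Brier score in excess of that of a forecaster who knows the parameter. The Bayesian ensemble has risk $O(1/k)$ in all three pairs. The least risk of an additive ensemble is bounded away from zero for Bernoulli data. It is $(\log k)^{-2+o(1)}$ for Poisson data, and $k^{-1/5+o(1)}$ for Gumbel data with one private observation per expert.

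## 1. Introduction

A decision maker who collects probabilities from many experts usually condenses them into one sum. The linear opinion pool works this way. So do its beta transformation (Ranjan and Gneiting 2010) and the logit aggregator (Satopää et al. 2014). Each is a generalized additive model in the sense of Hastie and Tibshirani (1986).

Lichtendahl et al. (2017, 2022), hereafter LGJW, give this form a Bayesian foundation. Their experts observe samples from an exponential family with a conjugate prior. When the samples are private and the reports reveal their sufficient statistics, the optimal aggregate is additive. When the experts also share a sample, it remains additive for the normal/normal pair. For the other pairs LGJW obtain a mixture over the shared statistic, and for applications they propose an additive ensemble with a flexible link. This leaves open how much any choice of link and transformations can recover.

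Earlier negative results concern narrower classes. Dawid et al. (1995) and Ranjan and Gneiting (2010) show that nontrivial linear pools of calibrated forecasts are suboptimal. Gneiting and Ranjan (2013) treat generalized linear pools whose nonnegative weights sum to at most one. The work closest to ours is Satopää (2017). He proves that, with finite information sets, aggregators that stay strictly between the lowest and highest forecasts are inefficient. He also explains why a linear rule cannot weight private and shared information correctly at once. These results do not cover general additive ensembles, which can extremize, and they give no rates in the number of experts.

Other bounds arise because the decision maker lacks information. Dependence limits the value of additional experts in normal models (Clemen and Winkler 1985), and shared information has motivated the elicitation of additional reports (Palley and Soll 2019). Clemen (1987) studies overlapping normal and Bernoulli samples. Arieli et al. (2018) bound the regret of a decision maker who does not know the information structure. Babichenko and Garber (2018) study when the forecast based on all the evidence can be learned from the reports. In our setting the decision maker knows the model and the reports nearly reveal the parameter, so the loss comes from the additive form itself.

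In this paper, we bound the risk of every additive ensemble from below, and we construct ensembles that attain the leading order in $k$. The transformations may be nonmonotone, may differ across experts, and may depend on $k$. Table 1 summarizes the results.

| Conjugate pair | Bayesian ensemble | Best additive ensemble |
|---|---|---|
| Beta/Bernoulli | $O(1/k)$ | $\Theta(1)$ |
| Gamma/Poisson | $O(1/k)$ | $(\log k)^{-2+o(1)}$ |
| Generalized-gamma/Gumbel, one private observation each | $O(1/k)$ | $k^{-1/5+o(1)}$ |

*Table 1. Risk as $k\to\infty$, with equal private sample sizes and a nonempty shared sample, both fixed.*

Section 2 sets out the model and the Bayesian benchmark. Section 3 states the bounds. All proofs are in the Appendix.

## 2. Additive Ensembles and the Bayesian Benchmark

### 2.1. Information Structure

We use LGJW's model, and we cite their results by the numbering in the arXiv version. Observations are independent and identically distributed given a parameter $\theta$. Each of $k\ge2$ experts sees $n\ge1$ private observations, with sufficient statistic $t_i$. All experts also see the same $m\ge1$ observations, with sufficient statistic $u$.

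A further observation determines a binary event $y$. Write $q(\theta)=P(y=1\mid\theta)$. Expert $i$ reports $p_i=P(y=1\mid s_i)$, where
$$s_i=t_i+u.$$
We study the pairs and events in LGJW's Examples 1, 2, and 4.

- **Beta/Bernoulli.** Here $\theta\sim Be(\alpha,\beta)$, the statistics count successes, $q(\theta)=\theta$, and $p_i=\frac{\alpha+s_i}{\alpha+\beta+n+m}$.
- **Gamma/Poisson.** Here $\theta\sim Ga(\alpha,\beta)$, the statistics are sums of counts, $q(\theta)=e^{-\theta}$, and $p_i=\big(\frac{\beta+n+m}{\beta+n+m+1}\big)^{\alpha+s_i}$.
- **Generalized-gamma/Gumbel.** The sufficient statistic of a Gumbel observation is exponentially distributed, and we let $\theta\sim Ga(\alpha,\beta)$ denote its rate. Then $t_i$ and $u$ are sums of exponential variables, $q(\theta)=e^{-\theta}$, and $p_i=\big(\frac{\beta+s_i}{\beta+s_i+1}\big)^{\alpha+n+m}$.

In each case $p_i$ determines $s_i$, so we write functions of the reports as functions of $s_1,\dots,s_k$. Their average is $\bar s$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\alpha,\beta,n,m)$ and may change from line to line.

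### 2.2. Additive Ensembles

**Definition 1 (Additive Ensemble).** *An aggregate forecast is additive if it has the form*
$$\tilde p=F\Big(\sum_{i=1}^k g_i(s_i)\Big),$$
*where $F:\mathbb R\to[0,1]$ is monotone and the $g_i$ are real-valued Borel functions. It is symmetric if $g_1=\dots=g_k$.*

The *risk* of an aggregate forecast $p$ is $R(p)=E(p-q(\theta))^2$. This is its expected Brier score minus that of $q(\theta)$. Let $A_k$ be the infimum of the risk over additive ensembles, and let $A_k^{\rm sym}$ be the infimum over symmetric ones.

The Bayesian ensemble $\hat p=P(y=1\mid p_1,\dots,p_k)$ minimizes risk among all aggregate forecasts.

**Definition 2 (Price of Additivity).** *The price of additivity is $A_k-R(\hat p)$. Equivalently, it is the infimum of $E(\tilde p-\hat p)^2$ over additive ensembles.*

LGJW's Propositions 1 and 3 show that the price is zero without shared information, and zero for the normal/normal pair.

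### 2.3. The Bayesian Benchmark

**Proposition 1 (Bayesian Ensemble).** *For each of the three pairs, $R(\hat p)\le C/k$.*

The shared sample shifts all the $s_i$ equally, so the shape of their empirical distribution still carries information about $\theta$. By Proposition 1, the bounds on $A_k$ below also hold for the price of additivity when $k$ is large, with adjusted constants. By Pinsker's inequality, the lower bounds carry over to the log score.

## 3. Additive Ensembles with Private and Shared Information

### 3.1. Beta/Bernoulli Pair

With Bernoulli data, no number of experts brings the additive risk to zero.

**Proposition 2 (Beta/Bernoulli Pair).** *There is a constant $c>0$, depending only on $(\alpha,\beta,m)$, such that the following statements hold.*

*(i) For all $n$ and $k$, $A_k\ge c/n^4$.*

*(ii) For all $n$,*
$$\frac{c}{n^2}\le\liminf_{k\to\infty}A_k^{\rm sym}\le\limsup_{k\to\infty}A_k^{\rm sym}\le\frac{m}{4(n+m)^2}.$$

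The upper bound comes from $\bar s/(n+m)$, which moves the average forecast linearly away from the prior-predictive probability. Thus, for a fixed prior and fixed $m$, linear extremizing is within a constant factor of the best symmetric ensemble in a large crowd, uniformly in $n$.

Our proof gives a very small constant $c$. The next example shows that the loss itself can be substantial.

**Example 1 (One Private and One Shared Observation).** Take $\alpha=\beta=n=m=1$, as in LGJW's Example 5, but allow any $k$. Consider a symmetric ensemble, and assume without loss of generality that $F$ is nondecreasing.

Suppose $g(1)\le g(0)$. Given $u=0$, the forecast then has nonpositive covariance with $\theta$. Its risk is therefore at least $\frac12\mathrm{Var}(\theta\mid u=0)=1/36$. The same bound holds if $g(2)\le g(1)$.

Otherwise $g(0)<g(1)<g(2)$. The forecast is then at most $a=F(kg(1))$ when $u=0$, and at least $a$ when $u=1$. Hence
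$$R(\tilde p)\ge\int_a^1(1-\theta)(\theta-a)^2\,d\theta+\int_0^a\theta(a-\theta)^2\,d\theta=\frac{(1-a)^4+a^4}{12}\ge\frac1{96}.$$
Since $\bar s\to\theta+u$, the forecast $\mathrm{median}(\bar s-1,\frac12,\bar s)$ attains $1/96$ in the limit.

A single Bayesian who sees $N$ observations has risk $1/(6(N+2))$. An unlimited crowd, aggregated symmetrically and additively, is therefore worth exactly 14 observations. ∎

### 3.2. Gamma/Poisson Pair

With Poisson data the additive risk tends to zero, but only logarithmically.

**Proposition 3 (Gamma/Poisson Pair).** *For all sufficiently large $k$,*
$$\frac{c}{(\log k\,\log\log k)^2}\le A_k\le\frac{C(\log\log k)^4}{(\log k)^2}.$$

To reach risk $r$, the Bayesian ensemble needs $O(1/r)$ experts. The best additive ensemble needs $\exp(r^{-1/2+o(1)})$.

**Example 2 (Factorial-Moment Ensemble).** Let $M$ be the largest integer with $(2M)^{4M}\le k$. The upper bound in Proposition 3 is attained by
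$$\tilde p=\exp\bigg(-\frac1n\Big(\frac1k\sum_{i=1}^k s_i(s_i-1)\cdots(s_i-M+1)\Big)^{1/M}\bigg).$$
The sum is driven by the few experts with very large private counts. The shared count has little relative effect on their reports. ∎

### 3.3. Generalized-Gamma/Gumbel Pair

Here the shared statistic is continuous, so an ensemble can afford to fail on a fine grid of its values. This makes a polynomial rate possible.

**Proposition 4 (Generalized-Gamma/Gumbel Pair).** *Assume $n=1$. For all sufficiently large $k$,*
$$c\,k^{-1/5}(\log k)^{-7}\le A_k\le C\,k^{-1/5}.$$

**Example 3 (Oscillating Ensemble).** Let $h=k^{-1/10}$. Let $b$ be an $h$-periodic function that is zero except for one symmetric triangular bump per period, with base $h^3$ and area $h$. The upper bound in Proposition 4 is attained by
$$\tilde p=\exp\bigg(-\max\Big\{0,\ \frac1k\sum_{i=1}^k b'(s_i)\Big\}\bigg).$$
Whenever $u$ lies outside the bumps, the conditional mean of $b'(s_i)$ is within $\theta^2h$ of $\theta$. ∎

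### 3.4. Comparison with Existing Aggregators

The lower bounds apply to every monotone transformation of a linear pool, to the logit aggregator, and to LGJW's generalized probit ensemble with any link. They continue to hold if each report is first recalibrated, and they do not depend on how much training data is available.

Two assumptions are essential. First, $F$ must be monotone, as an inverse link is. In Example 1, the fractional part of $\bar s$ converges to $\theta$. Second, the private samples must have equal sizes. With two large groups of different known sample sizes, the difference between the group averages cancels $u$.

## 4. Summary and Conclusions

The optimality of additive ensembles under shared information does not extend from the normal/normal pair to LGJW's other three pairs. With equal private sample sizes, one shared observation causes a permanent loss for Bernoulli data and a logarithmic rate for Poisson data. For Gumbel data with $n=1$, it limits the rate to $k^{-1/5+o(1)}$.

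The proof of Proposition 1 suggests a remedy. In the Poisson and Gumbel cases, a function of the two sums $\sum s_i$ and $\sum s_i^2$ already has risk $O(1/k)$. Measuring how much the experts disagree achieves what no choice of link can.

We leave three questions open: the lower-order factors in Propositions 3 and 4, the Gumbel exponent for $n\ge2$, and where the limiting Bernoulli risk lies between $n^{-4}$ and $n^{-2}$ for asymmetric ensembles.

## Appendix

We first prove Proposition 1. We then give two lemmas and a setup common to the lower bounds, followed by the proofs of Propositions 2–4.

### Proof of Proposition 1.

It suffices to exhibit one aggregate forecast with risk $O(1/k)$. Let $\hat v$ be the unbiased sample variance of the $s_i$, which equals that of the $t_i$. Given $\theta$, its variance is at most $2\mu_4/k$, where $\mu_4$ is the fourth central moment of $t_i$.

*Poisson.* We have $E[\hat v\mid\theta]=n\theta$ and $\mu_4=n\theta+3n^2\theta^2$. Hence $e^{-\hat v/n}$ has risk $O(1/k)$.

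*Gumbel.* Let $v=n/\theta^2$. By scaling, $E(\hat v/v-1)^2\le C/k$. The forecast $\exp(-\sqrt{n/\hat v})$ differs from $e^{-\theta}$ by at most $\min(1,|\log(\hat v/v)|)\le2|\hat v/v-1|$.

*Bernoulli.* Set $\hat u=\min_i s_i$ if this minimum is zero, or if it is reported by more than half of the experts but not by all. Otherwise set $\hat u=\max_i s_i-n$. Define $\eta$ by $(1-\eta)^n=3/4$. Outside an event of probability $Ce^{-ck}$, the following statements hold.

- If $\eta\le\theta\le1-\eta$, both $0$ and $n$ occur among the $t_i$, so $\hat u=u$.
- If $\theta>1-\eta$, more than half of the $t_i$ equal $n$, so $\hat u=u$.
- If $\theta<\eta$, more than half of the $t_i$ equal $0$. Then $\hat u=u$ unless all of them equal $0$ and $u\ge1$.

The last exception has probability at most $m\theta(1-\theta)^{nk}\le m/(nk)$. Therefore $(\bar s-\hat u)/n$, clipped to $[0,1]$, has risk $O(1/k)$. ∎

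### Lemma 1 and its Proof.

The $g_i(s_i)$ may have very heavy tails, so we work with clipped means. Write $[z]_x$ for $z$ clipped to $[-x,x]$. Call a random variable $X$ *centered* if $P(X\ge0)$ and $P(X\le0)$ are both at least $1/200$. Fix $\delta=10^{-8}$ and $K=10^4$.

The next lemma is a standard concentration-function estimate in the manner of Esseen (1968).

**Lemma 1 (Clipping).** *Let $X_1,\dots,X_k$ be independent. Put $T=\sum_iX_i$ and $V(x)=\sum_iE\min(X_i^2/x^2,1)$.*

*(i) If the $X_i$ are centered and $T$ lies in an interval of length $\gamma>0$ with probability at least $1-\delta$, then $V(K\gamma)\le10^{-4}$.*

*(ii) If $V(x)\le1/8$, then $|T-\sum_iE[X_i]_x|\le x$ with probability at least $3/4$.*

*Proof.* (i) Let $Z_i=X_i-X_i'$, where the $X_i'$ are independent copies. Then $P(|\sum Z_i|>\gamma)\le2\delta$. Lévy's inequality for independent symmetric variables (Ledoux and Talagrand 1991, Prop. 2.3) states that
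$$P(\max_i|Z_i|>\gamma)\le2P\Big(\Big|\sum_iZ_i\Big|>\gamma\Big).$$
Hence $\sum_iP(|Z_i|>\gamma)\le-\log(1-4\delta)\le8\delta$.

Each $E\cos(Z_i/\gamma)$ lies in $[0,1]$, and their product is $E\cos(\sum Z_i/\gamma)\ge1/2$. Thus $\sum_iE(1-\cos(Z_i/\gamma))\le\log2$. Because $1-\cos z\ge z^2/3$ on $[-1,1]$, it follows that $\sum_iE[Z_i^2;|Z_i|\le\gamma]\le4\gamma^2$.

Centering gives $P(|X_i|>z)\le200P(|Z_i|>z)$ for all $z\ge0$. Therefore $V(K\gamma)\le200(8\delta+4/K^2)\le10^{-4}$.

(ii) Clipping changes some term with probability at most $V(x)$. The clipped sum has variance at most $x^2V(x)$. Apply Chebyshev's inequality. ∎

### Lemma 2 and its Proof.

The next lemma shows that every mean index ranks many nearby Bernoulli parameters in the wrong order.

**Lemma 2 (Reversals).** *Let $g:\{0,\dots,n+1\}\to\mathbb R$, and put $G(\theta,u)=Eg(u+\mathrm{Bin}(n,\theta))$ for $u\in\{0,1\}$. There is a set $\mathcal Z$ of at most $2n$ points with the following property. If $0<h\le\frac1{3(n+1)}$ and $[\theta,\theta+h]\subset[\frac13,\frac23]\setminus\mathcal Z$, then*
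$$\max_uG(\theta,u)\ge\min_uG(\theta+h,u).$$
*The inequality is strict unless $g$ is constant.*

*Proof.* Assume $g$ is not constant. Then $B(\theta)=Eg(\mathrm{Bin}(n+1,\theta))$ is a nonconstant polynomial of degree at most $n+1$. It satisfies $B=(1-\theta)G(\theta,0)+\theta G(\theta,1)$ and $B'=(n+1)(G(\theta,1)-G(\theta,0))$. Hence
$$G(\theta,0)=B-\frac{\theta B'}{n+1},\qquad G(\theta,1)=B+\frac{(1-\theta)B'}{n+1}.$$
Let $\mathcal Z$ contain the zeros of $B'$ and, if $B''\not\equiv0$, those of $B''$. One of three cases holds on $[\theta,\theta+h]$.

- If $B'<0$, then $G(\theta,0)>B(\theta)>B(\theta+h)>G(\theta+h,1)$.
- If $B'>0$ and $B$ is concave, then $G(\theta,1)\ge B(\theta)+hB'(\theta)\ge B(\theta+h)>G(\theta+h,0)$.
- If $B'>0$ and $B$ is convex, then $G(\theta,1)>B(\theta)\ge B(\theta+h)-hB'(\theta+h)\ge G(\theta+h,0)$. ∎

### Setup for the Lower Bounds.

Every monotone $F$ is a pointwise limit of homeomorphisms from $\mathbb R$ to $(0,1)$. To see this, interpolate $F$ on increasing finite sets whose union is dense and contains its jumps, and then perturb the slopes and the tails. By bounded convergence, we may assume $F$ is such a homeomorphism.

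Put $T=\sum_ig_i(s_i)$ and $\tilde\theta=q^{-1}(F(T))$. After changing the signs of the $g_i$ if necessary,
$$T=\varphi(\tilde\theta)$$
for an increasing homeomorphism $\varphi$ from the parameter interval to $\mathbb R$. Subtracting constants from the $g_i$ only shifts $\varphi$.

Given $(\theta,u)$, the $s_i$ are independent. Define
$$\ell(\theta,u)=E_{\theta,u}\min(|\tilde\theta-\theta|,1)^2.$$
On compact subsets of the parameter interval, $\ell(\theta,u)\le CE_{\theta,u}(\tilde p-q(\theta))^2$.

Let $V_{\theta,u}(x)$ be the quantity in Lemma 1 for $X_i=g_i(s_i)$, and let $G_x(\theta,u)=\sum_iE_{\theta,u}[g_i(s_i)]_x$. Each proof will choose a small $\varepsilon>0$. Put
$$\gamma(\theta)=\varphi(\theta+\varepsilon)-\varphi(\theta-\varepsilon),$$
and call $(\theta,u)$ *accurate* if $\ell(\theta,u)\le\delta\varepsilon^2$.

At an accurate pair, $T\in[\varphi(\theta-\varepsilon),\varphi(\theta+\varepsilon)]$ with probability at least $1-\delta$. Lemma 1 then gives two facts about accurate pairs:
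$$V_{\theta,u}(K\gamma(\theta))\le10^{-4}\quad\text{if the }g_i(s_i)\text{ are centered};\tag{1}$$
$$\varphi(\theta-\varepsilon)-x\le G_x(\theta,u)\le\varphi(\theta+\varepsilon)+x\quad\text{if }V_{\theta,u}(x)\le\tfrac18.\tag{2}$$

### Proof of Proposition 2.

We use only $\theta\in[\frac13,\frac23]$ and $u\in\{0,1\}$. There the joint density of $(\theta,u)$ is bounded below by a constant depending only on $(\alpha,\beta,m)$.

*Part (i).* Set $N=5K$, $h=1/(18n^2)$, and $\varepsilon=h/(2N+2)$. Call $\theta$ *good* if both $(\theta,0)$ and $(\theta,1)$ are accurate. Divide $[\frac13,\frac23]$ into $n$ equal intervals, and fix one of them, $J$.

For fixed $u$, the laws of $s_i$ at two points of $J$ have likelihood ratio at most $(1+1/n)^n\le e$. By unimodality, the overlap between a binomial law and its unit shift is one minus its largest mass, which is at least $1/3$ here. All the laws indexed by $J\times\{0,1\}$ therefore dominate a common measure of mass at least $1/9$. Subtract from each $g_i$ a median under this measure. The $g_i(s_i)$ are now centered under all these laws.

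Suppose $J$ contains a good point. Choose a good $\theta^*\in J$ with $\gamma(\theta^*)\le2\gamma(\theta)$ for every good $\theta\in J$, and put $x=K\gamma(\theta^*)$. By (1) and the likelihood-ratio bound, $V_{\theta,u}(x)\le1/8$ throughout $J\times\{0,1\}$.

Suppose the points $\theta+2j\varepsilon$, $0\le j\le N+1$, are all good and lie in $J$. Then (2) gives, for all $u,u'\in\{0,1\}$,
$$G_x(\theta+h,u')-G_x(\theta,u)\ge\sum_{j=1}^N\gamma(\theta+2j\varepsilon)-2x\ge\frac{Nx}{2K}-2x>0.$$
Lemma 2, applied to $g=\sum_i[g_i]_x$, rules this out whenever $[\theta,\theta+h]\subset J\setminus\mathcal Z$. Such $\theta$ have measure at least $|J|-(2n+1)h\ge|J|/2$.

Hence a fraction at least $1/(2N+4)$ of $J$ is not good. This also holds trivially if $J$ has no good point. Summing over $J$ gives $R(\tilde p)\ge c\varepsilon^2$, which proves (i).

*Part (ii).* The forecast $\bar s/(n+m)$ has risk $E[\theta(1-\theta)](m+n/k)/(n+m)^2$. This gives the upper bound.

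For the lower bound, take a sequence of symmetric ensembles, with $k\to\infty$, whose risks approach the lower limit. If $g$ is constant on $\{0,\dots,n+1\}$, the forecast is constant given $u=0$, and the risk is at least $c$. Otherwise normalize $g$ to have minimum $0$ and maximum $1$ on that set. Along a subsequence, $g$ converges there to a nonconstant limit. Then $T/k$ converges in probability to the corresponding $G(\theta,u)$.

Apply Lemma 2 with $h=1/(18n)$. For $\theta$ in a set of measure at least $1/6$, there are $u,u'$ with $G(\theta,u)>G(\theta+h,u')$. Independent draws of $\tilde\theta$ under these two pairs are in the wrong order with probability tending to one. In that event, one of them errs by at least $h/2$. Thus
$$\liminf\,\big(\ell(\theta,u)+\ell(\theta+h,u')\big)\ge h^2/4.$$
Fatou's lemma completes the proof. ∎

### Proof of Proposition 3.

We use $\lambda=n\theta$ as the parameter, so that $s_i=u+\mathrm{Poisson}(\lambda)$.

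*Upper bound.* Let $(s)_M=s(s-1)\cdots(s-M+1)$ and $\tilde\lambda=(k^{-1}\sum_i(s_i)_M)^{1/M}$. Vandermonde's identity gives
$$\mu:=E_{\lambda,u}(s_i)_M=\sum_j\binom uj(M)_j\lambda^{M-j}\in\big[\lambda^M,\ \lambda^M(1+M/\lambda)^u\big].$$
Since $\mu$ increases with $\lambda$, we have $\lambda\le\mu^{1/M}\le(\lambda+1/M)(1+M^2)^{u/M}$. Using $e^z\le1+2z$ on $[0,1]$, we obtain
$$\min(\mu^{1/M}-\lambda,1)\le\frac{1+2(1+\lambda)u\log(1+M^2)}{M}.$$

A Poisson variable $X$ satisfies $EX^j=\lambda E(X+1)^{j-1}$, so $\|X\|_j\le\lambda+j$ by induction. The inequality $|a^{1/M}-b^{1/M}|\le|a-b|^{1/M}$ and Jensen's inequality now give
$$E_{\lambda,u}(\tilde\lambda-\mu^{1/M})^2\le\Big(\frac{E_{\lambda,u}s_i^{2M}}k\Big)^{1/M}\le\frac{(u+\lambda+2M)^2}{(2M)^4}.$$
All moments of $(\lambda,u)$ are finite, so the risk is $O((\log M/M)^2)$. Finally, $M$ is of order $\log k/\log\log k$.

*Lower bound.* We show that accuracy near $\lambda$ forces a certain polynomial to grow sharply near $\lambda$. We then show that this cannot happen for most $\lambda$, even though the polynomial changes with $\lambda$.

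*Step 1: Truncation.* Redefine $M=\lceil2\log k\rceil$. Set $N=5K$, $h=\kappa/(M\log M)$, and $\varepsilon=h/(2N+4)$, where $\kappa>0$ is an absolute constant chosen in Step 4. We use $\lambda\in[1,4]$ and $u\in\{0,1\}$.

Normalize $g_i(1)=0$. Since $P_{\lambda,u}(s_i=1)\ge e^{-4}$, the $g_i(s_i)$ are centered. Next reset $g_i(s)=0$ for $s>M$. This changes $T$ with probability at most $Cke^{-M}\le C/k$. For the modified ensemble,
$$\int_1^4\big(\ell(\lambda,0)+\ell(\lambda,1)\big)\,d\lambda\le C\big(R(\tilde p)+1/k\big).\tag{3}$$
Call $\lambda$ *good* if both $(\lambda,0)$ and $(\lambda,1)$ are accurate.

For $f\ge0$ vanishing beyond $M$, put $\langle f\rangle_\lambda=\sum_s(f(s)+f(s+1))\lambda^s/s!$. This is nondecreasing in $\lambda$, and $\langle f\rangle_{\lambda+t}\le(1+t)^M\langle f\rangle_\lambda$ for $\lambda\ge1$ and $t\ge0$. Define
$$V(x,\lambda)=\sum_i\langle\min(g_i^2/x^2,1)\rangle_\lambda=e^\lambda\big(V_{\lambda,0}(x)+V_{\lambda,1}(x)\big).$$
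Let $\sigma(\lambda)$ be the least $x\ge\min_{[1,4]}\gamma$ with $V(x,\lambda)\le1/16$. The function $\sigma$ is positive and nondecreasing. By (1), $\sigma(\lambda)\le K\gamma(\lambda)$ at every good $\lambda$.

For each $\lambda$, define the complex polynomial
$$Q_\lambda(z)=\sqrt{-1}\,\sigma(\lambda)+\sum_i\sum_s\big([g_i(s+1)]_{\sigma(\lambda)}-[g_i(s)]_{\sigma(\lambda)}\big)\frac{z^s}{s!}.$$
It has degree at most $M$ and no real zeros.

*Step 2: Accuracy forces growth.* Let $\lambda\in[2,3]$, and suppose $\lambda_j=\lambda+2j\varepsilon$ is good for $-1\le j\le N+1$. Write $\sigma=\sigma(\lambda)$ and $G=G_\sigma$. For large $k$ we have $e^{Mh}\le2$, so (2) applies with $x=\sigma$ at every $\lambda_j$.

The Poisson law satisfies
$$D(z):=\partial_zG(z,0)=G(z,1)-G(z,0)=e^{-z}\,\mathrm{Re}\,Q_\lambda(z)\qquad(z>0).$$
By (2), $|D(\lambda)|\le\gamma(\lambda)+2\sigma$. Also $\gamma(\lambda_j)\ge\sigma/K$ for $j\ge1$, because $\sigma(\cdot)$ is nondecreasing. Therefore
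$$G(\lambda_{N+1},0)-G(\lambda_{-1},0)\ge\sum_{j=0}^N\gamma(\lambda_j)-2\sigma\ge\gamma(\lambda)+3\sigma\ge|D(\lambda)|+\sigma.$$
The right side is at least $e^{-4}|Q_\lambda(\lambda)|$, and $\lambda_{N+1}-\lambda_{-1}=h$. The mean value theorem gives
$$\sup_{|t|\le h}\Big|\frac{Q_\lambda(\lambda+t)}{Q_\lambda(\lambda)}\Big|\ge\frac{e^{-4}}h.\tag{4}$$

*Step 3: Average growth is limited.* Put $W(\lambda)=|Q_\lambda(\lambda)|$ and $S(\lambda)=\sigma(\lambda)+\sum_i\langle\min(|g_i|,\sigma(\lambda))\rangle_\lambda$. Then
$$\sigma\le W\le S\le Ck\sigma,\qquad|Q_\lambda(\lambda+t)|\le(1+|t|)^MS(\lambda)\quad(t\in\mathbb R).\tag{5}$$

Take $\lambda<\lambda'=\lambda+t$ in $[1,4]$, and let primes denote values at $\lambda'$. Clipping $g_i$ at $\sigma$ and at $\sigma'$ gives results that differ by at most $\sigma'\mathbf 1\{|g_i|>\sigma\}$. Hence
$$|Q_\lambda(z)-Q_{\lambda'}(z)|\le\sigma'\big(1+V(\sigma,z)\big)\qquad(z>0).$$
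We have $V(\sigma,\lambda)\le1$ and $V(\sigma,\lambda')\le e^{Mt}$. Using (5), and the same clipping comparison for $S'$, we get
$$|Q_\lambda(\lambda')|\le3e^{Mt}\min(S,W'),$$
$$S'\le e^{Mt}(S+2\sigma')\le3e^{Mt}\max(S,W'),$$
$$|Q_{\lambda'}(\lambda)|\le W+2\sigma'\le3W\sigma'/\sigma.$$
Multiplying the first two inequalities, and rearranging the third, gives
$$\Big|\frac{Q_\lambda(\lambda')}{Q_\lambda(\lambda)}\Big|\le9e^{2Mt}\,\frac{W'/S'}{W/S},\qquad\Big|\frac{Q_{\lambda'}(\lambda)}{Q_{\lambda'}(\lambda')}\Big|\le3\,\frac{W/\sigma}{W'/\sigma'}.$$

By (5), $\log(W/S)$ and $\log(W/\sigma)$ are at most $CM$ in absolute value. For any bounded measurable $f$, we have $|\int_2^3(f(\lambda+t)-f(\lambda))\,d\lambda|\le2|t|\sup|f|$. Taking logarithms and integrating, we obtain
$$\int_2^3\log\Big|\frac{Q_\lambda(\lambda+t)}{Q_\lambda(\lambda)}\Big|\,d\lambda\le\begin{cases}C(1+M|t|),&|t|\le1,\\ CM\log(2+|t|),&|t|>1.\end{cases}\tag{6}$$
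The second case follows directly from (5). The constants in this step are absolute.

*Step 4: Counting zeros.* We use the classical Poisson integral: for $r>0$ and complex $\zeta$,
$$\frac1\pi\int_{\mathbb R}\frac{r\log|t-\zeta|}{t^2+r^2}\,dt=\tfrac12\log\big((\mathrm{Re}\,\zeta)^2+(r+|\mathrm{Im}\,\zeta|)^2\big)\ge\tfrac12\log(|\zeta|^2+r^2).$$
Integrate (6) against this kernel. The upper bound in (5) justifies exchanging the integrals. With $\zeta$ ranging over the zeros of $Q_\lambda$, we find
$$\int_2^3\sum_\zeta\log\Big(1+\frac{r^2}{|\lambda-\zeta|^2}\Big)d\lambda\le C\Big(1+Mr\log\frac2r\Big)\qquad(0<r\le1).\tag{7}$$

For every $d>0$,
$$\log\Big(1+\frac hd\Big)\le2h+3\sum_{j\ge0:\ 2^jh\le1}2^{-j}\log\Big(1+\frac{4^jh^2}{d^2}\Big).$$
For $d\le h$, the term $j=0$ suffices. For $d>1/2$, the term $2h$ suffices. Otherwise use the $j$ with $2^{j-1}h<d\le2^jh$.

Let $H(\lambda)=\sum_\zeta\log(1+h/|\lambda-\zeta|)$. By (7), there is an absolute constant $C_1$ such that, for any fixed $\kappa$ and all large $k$,
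$$\int_2^3H\,d\lambda\le C\big(1+Mh\log^2(2/h)\big)\le C_1(1+\kappa\log M).$$
Factoring $Q_\lambda$ shows that $e^{H(\lambda)}$ bounds the left side of (4). Hence $H(\lambda)\ge\log M-4$ wherever (4) holds.

Take $\kappa=1/(4C_1)$. For large $k$, (4) then fails on at least half of $[2,3]$. By Step 2, the points of $[1,4]$ that are not good have measure at least $1/(2N+6)$. Now (3) gives $R(\tilde p)+1/k\ge c\varepsilon^2$, which proves the lower bound. ∎

### Proof of Proposition 4.

*Upper bound.* Let $\psi=1-b$. It has mean zero over a period, and its primitive oscillates by at most $h$. Integration by parts gives
$$E_{\theta,u}b'(s_i)=\theta\psi(u)-\theta^2\int_0^\infty\psi(u+t)e^{-\theta t}\,dt.$$
A second integration by parts shows that the last integral is at most $h$ in absolute value. The bias is therefore at most $\theta^2h$ when $u$ lies outside the bumps.

An exponential density, summed over a lattice of spacing $h$, is at most $\theta+1/h$. Hence, given $\theta$, each of $u$ and $s_i$ falls in a bump with probability at most $h^2(1+\theta h)$. Since $|b'|\le4h^{-5}$, we have $Eb'(s_i)^2\le Ch^{-8}$. The risk is at most $C(h^2+h^{-8}/k)=2Ck^{-1/5}$.

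*Lower bound.* From an accurate ensemble we construct a function that is nearly constant at most points, yet has slope at least $1/2$ at most points. Such a function needs a large second derivative. A similar trade-off underlies Müller's (1993) analysis of sawtooth minimizers.

*Step 1: Truncation.* Write $R=R(\tilde p)$. We may assume $R\le k^{-1/5}$. Put
$$L=\log k,\qquad J=[1,1+1/L],\qquad U=[\tfrac32,2],\qquad\varepsilon^2=L^3(R+k^{-2}).$$
For $(\theta,u)\in J\times[1,2]$, the density of $s_i$ is at least $e^{-4}$ on $[2,3]$. Subtract from each $g_i$ a median under the uniform law on $[2,3]$, which makes the $g_i(s_i)$ centered. Then reset $g_i(s)=0$ for $s>3L$. This changes $T$ with probability at most $e^2k^{-2}$. For the modified ensemble, $\int_J\int_1^2\ell\,du\,d\theta\le C(R+k^{-2})$.

Call $\theta\in J$ *good* if $\int_1^2\ell(\theta,u)\,du\le\delta\varepsilon^2/100$. The points that are not good have measure $O(L^{-3})$. If $\theta$ is good, then $(\theta,u)$ is accurate for all $u\in[1,2]$ outside a set of measure $1/100$.

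Choose a good $\theta^*$ with $\gamma(\theta^*)\le2\gamma(\theta)$ for all good $\theta$. Choose $u^*\in[1,\frac32]$ with $(\theta^*,u^*)$ accurate, and put $x=K\gamma(\theta^*)$. For $(\theta,u)\in J\times U$, the density of $s_i$ on $s\le3L$ is at most $2e^6<1000$ times its density under $(\theta^*,u^*)$. By (1), $V_{\theta,u}(x)\le1/8$ on $J\times U$.

Put $g=\sum_i[g_i]_x$ and $G=G_x$, so that
$$G(\theta,u)=\int_u^\infty g(s)\,\theta e^{-\theta(s-u)}\,ds.$$
The Cauchy–Schwarz inequality gives $E_{\theta,u}\,g(s_1)^2\le kx^2/8$. Hence
$$|G|\le\sqrt k\,x\ \text{ on }J\times U,\qquad\int_Ug^2\le Ckx^2.\tag{8}$$

*Step 2: Choosing two parameters.* Divide $J$ into $\lceil10L\rceil$ pieces of equal length $w$, which is of order $L^{-2}$. Then $\eta:=\varepsilon/w\to0$. For large $k$, at least half of the middle third of every piece is good.

Let $\Gamma_j$ be the increment of $\varphi$ over piece $j$. A good point in the middle third shows that $\Gamma_j\ge x/(2K)$. Applying (2) and (8) at such points in the first and last pieces shows that $\Gamma_j\le4\sqrt k\,x$ for every other piece.

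Some $j$ satisfies $\max(\Gamma_{j-2},\Gamma_{j+2})\le2\Gamma_j$. If none did, we could start at the central piece and double the increment $\lceil2L\rceil$ times without reaching an end piece. That would contradict the two bounds just obtained.

Fix such a $j$, and rescale the $g_i$, $\varphi$, and $x$ so that $\Gamma_j=1$. The integral of $\gamma$ over the middle third of piece $j\pm2$ is at most $2\varepsilon\Gamma_{j\pm2}\le4\varepsilon$. These middle thirds therefore contain good points $\theta_1<\theta_2$ with $\gamma(\theta_1),\gamma(\theta_2)\le24\eta$. In particular, $x\le48K\eta$.

*Step 3: The sawtooth function.* On $U$, define
$$Z(u)=\frac{G(\theta_2,u)}{\theta_2}-\frac{G(\theta_1,u)}{\theta_1}.$$
Since $\partial_uG=\theta(G-g)$ almost everywhere, $Z'=G(\theta_2,\cdot)-G(\theta_1,\cdot)$, and $Z'$ is Lipschitz. The function $Z$ has three properties.

(a) By (8), $\int_U(Z'')^2\le Ck\eta^2$.

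(b) By (2), $Z$ is within $C_2\eta$ of the constant $\varphi(\theta_2)/\theta_2-\varphi(\theta_1)/\theta_1$ outside a set $E_1$ of measure at most $1/50$. Here $C_2$ is absolute.

(c) The set $E_2=\{u\in U:Z'(u)<1/2\}$ has measure at most $\eta^2$.

To verify (c), suppose $\ell(\theta_1,u)$ and $\ell(\theta_2,u)$ are both at most $w^2/4$. Under $(\theta_1,u)$, the estimate $\tilde\theta$ lies to the left of piece $j$ with probability at least $3/4$. Under $(\theta_2,u)$, it lies to the right with probability at least $3/4$. Lemma 1(ii) then gives $Z'(u)\ge1-2x\ge1/2$. Because $\theta_1$ and $\theta_2$ are good, Markov's inequality bounds the measure of the remaining $u$ by $\eta^2$.

*Step 4: Conclusion.* Divide $U$ into equal intervals of length $h\in[24C_2\eta,48C_2\eta]$. By Markov's inequality, one of them, $I$, satisfies
$$|E_1\cap I|<h/3,\qquad|E_2\cap I|\le8\eta^2h,\qquad\int_I(Z'')^2\le Ck\eta^2h.$$
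Choose $u_1$ and $u_2$ outside $E_1$, in the first and last thirds of $I$. With $f=\max(\frac12-Z',0)$,
$$2C_2\eta\ge Z(u_2)-Z(u_1)\ge\frac h6-\int_If.$$
Thus $\int_If\ge h/12$.

The function $f$ vanishes outside $E_2$, and hence somewhere in $I$. It follows that $\sup_If\le\int_{E_2\cap I}|Z''|$. By the Cauchy–Schwarz inequality,
$$\frac h{12}\le|E_2\cap I|^{3/2}\Big(\int_I(Z'')^2\Big)^{1/2}\le C\eta^4h^2\sqrt k.$$
Therefore $\eta^5\sqrt k\ge c$, so $\eta^2\ge ck^{-1/5}$. Since $\eta^2\le CL^7(R+k^{-2})$, the lower bound follows. ∎

## References

Arieli, I., Y. Babichenko, R. Smorodinsky. 2018. Robust forecast aggregation. *Proc. Natl. Acad. Sci. USA* 115 E12135–E12143.

Babichenko, Y., D. Garber. 2018. Learning of optimal forecast aggregation in partial evidence environments. arXiv:1802.07107.

Clemen, R. T. 1987. Combining overlapping information. *Management Sci.* 33 373–380.

Clemen, R. T., R. L. Winkler. 1985. Limits for the precision and value of information from dependent sources. *Oper. Res.* 33 427–442.

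Dawid, A. P., M. H. DeGroot, J. Mortera. 1995. Coherent combination of experts' opinions. *Test* 4 263–313.

Esseen, C. G. 1968. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9 290–308.

Gneiting, T., R. Ranjan. 2013. Combining predictive distributions. *Electron. J. Statist.* 7 1747–1782.

Hastie, T., R. Tibshirani. 1986. Generalized additive models. *Statist. Sci.* 1 297–310.

Ledoux, M., M. Talagrand. 1991. *Probability in Banach Spaces*. Springer, Berlin.

Lichtendahl, K. C., Jr., Y. Grushka-Cockayne, V. R. R. Jose, R. L. Winkler. 2017. Bayesian ensembles of binary-event forecasts: When is it appropriate to extremize or anti-extremize? arXiv:1705.02391.

Lichtendahl, K. C., Jr., Y. Grushka-Cockayne, V. R. R. Jose, R. L. Winkler. 2022. Extremizing and antiextremizing in Bayesian ensembles of binary-event forecasts. *Oper. Res.*, doi:10.1287/opre.2021.2176.

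Müller, S. 1993. Singular perturbations as a selection criterion for periodic minimizing sequences. *Calc. Var. Partial Differential Equations* 1 169–204.

Palley, A. B., J. B. Soll. 2019. Extracting the wisdom of crowds when information is shared. *Management Sci.* 65 2291–2309.

Ranjan, R., T. Gneiting. 2010. Combining probability forecasts. *J. Roy. Statist. Soc. Ser. B* 72 71–91.

Satopää, V. A. 2017. Combining information from multiple forecasters: Inefficiency of central tendency. arXiv:1706.06006.

Satopää, V. A., J. Baron, D. P. Foster, B. A. Mellers, P. E. Tetlock, L. H. Ungar. 2014. Combining multiple probability predictions using a simple logit model. *Internat. J. Forecasting* 30 344–356.
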